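\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\boldsymbol X}
\newcommand{\Y}{\boldsymbol Y}
\newcommand{\Z}{\boldsymbol Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Independence Testing for Mixed Data in High Dimension:\\ How Much Can the Choice of Weight Achieve?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of independence between a vector of positive continuous variables and a vector of counts, of total dimension $d$, against all alternatives at a fixed small distance from independence. The distance is the supremum norm, applied either to the distribution function or to the Baringhaus--Gaigall transform. We give explicit weights, free of tuning parameters, for which weighted $L^2$ tests are uniformly consistent with $\exp(O(\sqrt d))$ observations, whatever the margins. For the distribution function, and for the transform when at least half of the variables are counts, the order $\sqrt d$ is optimal in two senses. First, the mean of any bounded statistic of fixed order moves by at most $\exp(-c\sqrt d)$ under some such alternative. Second, a permutation test whose kernel is bounded, does not depend on the data and satisfies a weak eigenvalue condition has trivial worst-case power with $\exp(c\sqrt d)$ observations, even if the univariate margins are known. In contrast, a kernel adapted to the dependence within each vector needs only $\exp(O(d^{1/3}\log d))$ observations.
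\end{abstract}

\section{Introduction}

Many tests of independence compare the estimated joint law with the product of the estimated marginal laws in a weighted $L^2$ norm. The comparison may be made through distribution functions \cite{BKR}, characteristic functions \cite{SRB} or kernel embeddings \cite{GBSS}. For data that combine positive continuous variables with counts, Bucalo Jeli\'c, Cupari\'c and Milo\v sevi\'c \cite{BCM} use the transform of Baringhaus and Gaigall \cite{BG}. In fixed dimension any positive weight gives a consistent test, so consistency does not tell us which weight to use. The simulations in \cite{BCM} indicate that the weight matters more as the dimension grows, and that dependence within each vector lowers the power. The high-dimensional case is left open there. We ask how many observations the best weight needs when the dependence within each vector is unrestricted.

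Let $\Z=(\X,\Y)$ have law $P$ on $\mathbb R_+^{r_1}\times\mathbb N_0^{r_2}$, and let $d=r_1+r_2$. Write $P_0$ for the product of the laws of $\X$ and $\Y$. The null hypothesis is $H_0:P=P_0$. We put $t=e^{-s}$ in the generating function and define
\[
\xi_P(s)=\int e^{-\langle s,z\rangle}\,d(P-P_0)(z),\qquad H_P(z)=(P-P_0)\big((-\infty,z]\big),
\]
where $s\in[0,\infty]^d$ and $\infty\cdot0=0$. Dependence is measured by
\[
\Delta(P)=\sup_s|\xi_P(s)|,\qquad \kappa(P)=\sup_z|H_P(z)|.
\]
If $E$ is standard exponential, then $e^{-sz}=\Pr(z\le E/s)$. Hence each value of $\xi_P$ is an average of values of $H_P$, and $\Delta\le\kappa$.

Let $P_n$ be the empirical law of an i.i.d.\ sample $\Z_1,\dots,\Z_n$, and let $P_{n,0}$ be the product of its two marginals. For a measurable map $\Phi$ into a separable Hilbert space, with kernel $K(z,z')=\langle\Phi(z),\Phi(z')\rangle$, consider
\begin{equation}\label{T}
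T_n(\Phi)=\Big\|\int\Phi\,d(P_n-P_{n,0})\Big\|^2 .
\end{equation}
This class contains $T_n(w)=\int\xi_{P_n}^2dw$ and the square of $I_n(w)=\int\xi_{P_n}dw$, the two statistics of \cite{BCM}. We allow the weight $w$ to be any finite measure. Let $T_n^\pi$ be the statistic computed from the pairs $(\X_i,\Y_{\pi(i)})$. The permutation test of level $\alpha\in(0,1)$ rejects when the proportion of permutations with $T_n^\pi\ge T_n$ is at most $\alpha$.

We propose \emph{diluted} weights, which switch off all but about $\sqrt d$ randomly chosen variables. With $F_j$ the law of $Z_j$ and $\gamma=1/(1+\sqrt d)$, they are
\begin{equation}\label{weights}
w_P=\bigotimes_{j=1}^d\big((1-\gamma)\delta_0+\gamma\,\mathcal L(E/Z_j)\big),\qquad
v_P=\bigotimes_{j=1}^d\big((1-\gamma)\delta_\infty+\gamma F_j\big),
\end{equation}
where $E$ is independent of $Z_j$. The statistics $T_n^*=\int\xi_{P_n}^2dw_{P_n}$ and $B_n=\int H_{P_n}^2dv_{P_n}$ have the form \eqref{T}, with the respective kernels
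\[
\prod_{j=1}^d\Big(1-\gamma+\frac\gamma n\sum_{i=1}^n\frac{Z_{ij}}{Z_{ij}+z_j+z_j'}\Big),\qquad
\prod_{j=1}^d\Big(1-\gamma+\frac\gamma n\sum_{i=1}^n\one\{Z_{ij}\ge z_j\vee z_j'\}\Big).
\]
Here $0/0=1$. The same formulas serve for continuous and count variables.

Minimax rates for independence testing are known under smoothness assumptions (see e.g.\ \cite{BKS}), and there are minimax lower bounds for estimating kernel discrepancies \cite{CKS}. In high dimension, the usual distance and kernel statistics can reduce to comparisons of low-order moments \cite{ZZYS,YZ}. Those results concern particular families of kernels. Sums over subsets of the variables are used for testing total independence in \cite{BP}, and product weights like $v_P$ occur in discrepancy theory \cite{SW}.

The work closest to ours is in complexity theory. For binary variables and positive definite kernels, the order $\exp(-\Theta(\sqrt d))$ of the best guaranteed population value of \eqref{T} is essentially contained in results on approximate inclusion--exclusion and set disjointness \cite{LN,Raz,AA,KS}. We go beyond those results in three ways. The upper bound holds for arbitrary margins, with no logarithmic loss in $d$. The lower bound holds for all bounded statistics of any fixed order, which requires a different construction. Finally, we bound the power of the permutation test itself.

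In Section~\ref{sec:upper} we show that $T_n^*$ and $B_n$ need at most $\exp(O(\sqrt d))$ observations. Section~\ref{sec:lower} shows that no bounded statistic of fixed order has a guaranteed signal of better exponential order. Section~\ref{sec:power} turns this into a bound on power, and shows that the bound can be broken by adapting the kernel to the dependence within each vector. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Properties of $T_n^*$ and $B_n$}\label{sec:upper}

Discretizing each variable at about $d$ quantiles and using a Chebyshev polynomial would cost a factor $\log d$ in the exponent. We avoid this with a polynomial that has high degree only in coarse thresholds. The idea is borrowed from variable-time amplitude amplification \cite{Amb}.

\begin{lemma}\label{poly}
Define polynomials in $\rho_1,\dots,\rho_L$ by $q_0=1$ and
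\begin{equation}\label{rec}
q_l=q_{l-1}\,(1-4^{l-1}\rho_l\,q_{l-1}).
\end{equation}
Then $q_L$ has degree $2^L-1$. If $1\ge\rho_1\ge\dots\ge\rho_L\ge0$, then
\[
0\le q_L\le1,\qquad 4^L\rho_Lq_L\le1,\qquad 1-q_L\le\sum_{l=1}^L4^{l-1}\rho_l .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{poly}]
The degree follows from \eqref{rec}. Put $x_l=4^{l-1}\rho_lq_{l-1}$, so that $q_l=\prod_{i\le l}(1-x_i)$ and $x_1\in[0,1]$. If $x_1,\dots,x_l\in[0,1]$, then $q_l\in[0,1]$ and $4^l\rho_lq_l=4x_l(1-x_l)\le1$. Since $\rho_{l+1}\le\rho_l$, also $x_{l+1}\in[0,1]$. The last bound follows from $1-q_L\le\sum_l x_l$.
\end{proof}

\begin{theorem}\label{upper}
Let $0<\ve\le1/4$ and let $P$ be any law on $\mathbb R_+^{r_1}\times\mathbb R_+^{r_2}$. Then
\begin{itemize}
\item $\kappa(P)\ge\ve$ implies $\int H_P^2\,dv_P\ge\exp\big(-C\sqrt d\,\log^2(1/\ve)\big)$;
\item $\Delta(P)\ge\ve$ implies $\int \xi_P^2\,dw_P\ge\exp\big(-C\sqrt d\,\log^2(1/\ve)\big)$.
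\end{itemize}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
Choose $z^*$ with $|H_P(z^*)|\ge\ve/2$, and put $O=(-\infty,z^*]$ and $u_j=F_j(z_j^*)$. The laws $P$ and $P_0$ have the same univariate margins, so $u_j\ge\ve/2$. Let $L$ be the least integer with $4^L\ge4d$, and let
\[
k=\lceil\log_4(16/\ve)\rceil,\qquad \tau_l=\frac{\ve\,8^{-l}}{4k}.
\]
With independent $\eta_1,\dots,\eta_d$, uniform on $(0,1)$, define
\[
z_{jl}=F_j^{-1}(u_j-\tau_l\eta_j),\qquad \rho_l(z)=\frac1d\,\#\{j:z_j>z_{jl}\}.
\]
We have $z_{j1}\le\dots\le z_{jL}\le z_j^*$, so Lemma~\ref{poly} applies at every $z$.

Outside $O$ we have $\rho_L\ge1/d$, and therefore $0\le q_L^k\le4^{-k}\le\ve/16$. Under both $P$ and $P_0$, the integral of $\rho_l$ over $O$ is at most $d^{-1}\sum_j(u_j-F_j(z_{jl}))\le\tau_l$. So the integral of $1-q_L^k$ over $O$ is at most $k\sum_l4^{l-1}\tau_l\le\ve/16$. It follows that $\int q_L^k\,d(P-P_0)$ is within $\ve/4$ of $H_P(z^*)$ for every $\eta$, and
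\begin{equation}\label{signal}
\Big|E_\eta\int q_L^k\,d(P-P_0)\Big|\ge\ve/4 .
\end{equation}

We now expand $q_L^k$ in the variables $\sigma_l=1-\rho_l$. Consider a monomial $\sigma_{l_1}\cdots\sigma_{l_p}$, where necessarily $p\le4k\sqrt d$. Draw $j_1,\dots,j_p$ independently and uniformly from $\{1,\dots,d\}$, and put $\zeta_j=\min\{z_{jl_a}:j_a=j\}$, with $\min\emptyset=\infty$. Then
\[
E_\eta\int\sigma_{l_1}\cdots\sigma_{l_p}\,d(P-P_0)=E\,H_P(\zeta).
\]
By symmetry, the set $\{j_1,\dots,j_p\}$ equals a given set $A$ with probability at most $\binom d{|A|}^{-1}\le(|A|/d)^{|A|}$. Under $v_P$, the set of finite coordinates equals $A$ with probability $(1-\gamma)^dd^{-|A|/2}\ge e^{-\sqrt d}d^{-|A|/2}$. Given the indices, the law of $(\zeta_j)_{j\in A}$ is at most $\prod_a\tau_{l_a}^{-1}$ times $\bigotimes_{j\in A}F_j$. Hence
\begin{equation}\label{mono}
|E\,H_P(\zeta)|\le e^{\sqrt d}(4k)^{4k\sqrt d}\,\prod_{a=1}^p\tau_{l_a}^{-1}\int|H_P|\,dv_P .
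\end{equation}

Let $\|q\|_\tau$ be the sum of the absolute coefficients of a polynomial $q$, with the monomial above weighted by $\prod_a\tau_{l_a}^{-1}$. This norm is submultiplicative, and $\|\rho_l\|_\tau\le2/\tau_l$. By \eqref{rec}, the numbers $N_l=\max(1,\|q_l\|_\tau)$ satisfy $N_l\le4^l\tau_l^{-1}N_{l-1}^2$. Thus
\[
\log\|q_L^k\|_\tau\le k\,2^L\sum_{l\ge1}2^{-l}\log(4^l/\tau_l)\le C\sqrt d\,\log^2(1/\ve).
\]
Together with \eqref{signal}, \eqref{mono} and the Cauchy--Schwarz inequality, this proves the first claim.

For the second claim, let $P^*$ be the law of $(Z_j/E_j)_{j\le d}$, where the $E_j$ are standard exponential variables independent of each other and of $\Z$. Then $H_{P^*}(z)=\xi_P(1/z)$, and $z\mapsto1/z$ maps $v_{P^*}$ to $w_P$. It remains to apply the first claim to $P^*$.
\end{proof}

\begin{corollary}\label{consistent}
Let $n\to\infty$ with $\log n\ge C\sqrt d\,\log^2(1/\ve)$. The power of the permutation test based on $B_n$ tends to one uniformly over $\{P:\kappa(P)\ge\ve\}$. The same holds for $T_n^*$ over $\{P:\Delta(P)\ge\ve\}$. Both statements remain true if the weights \eqref{weights} are computed from the true margins.
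\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{consistent}]
Suppose that $\|\Phi\|\le1$ and that the same $\Phi$ is used for all permutations. The variance formula for permutation sums \cite{Hoe51} gives $E_\pi T_n^\pi\le1/(n-1)$. By Markov's inequality, the test rejects whenever
\begin{equation}\label{rule}
T_n\ge\frac1{\alpha(n-1)} .
\end{equation}
Lower orthants have Vapnik--Chervonenkis dimension $d$, so $E\sup|H_{P_n}-H_P|\le C\sqrt{d/n}$ (see \cite{DL}). This supremum also bounds $\sup|\xi_{P_n}-\xi_P|$. With probability tending to one we therefore have $\kappa(P_n)\ge\ve/2$, or $\Delta(P_n)\ge\ve/2$, respectively. Theorem~\ref{upper}, applied to $P_n$, then shows that the statistic is at least $n^{-1/2}$, and \eqref{rule} holds.

With the true margins, the population value is at least $n^{-1/2}$. Its square root is estimated with error $O_P(n^{-1/2})$, uniformly in $P$, and \eqref{rule} follows again.
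\end{proof}

\begin{remark}
The weights of \cite{BCM} with fixed tuning parameters do not satisfy Theorem~\ref{upper}. Normalized to mass one, they give each count the density $(b+1)t^b$. If $Y_2=\dots=Y_{r_2}=1$, then $\int\xi_P^2dw\le((b+1)/(b+3))^{r_2-1}$, while $\Delta(P)$ does not depend on $r_2$.
\end{remark}

\section{From weights to arbitrary statistics: optimality of the exponent}\label{sec:lower}

\subsection{A hidden factor}

The alternatives are factor models. One factor drives an unknown set of coordinates. It is correlated with a sign, but none of its low powers is, as in the moment-matching method of \cite{LNS}. The other coordinates hide this factor from any small group of observations.

\begin{lemma}\label{hidden}
There are absolute constants $c_0,c_1,D_0>0$ with the following property. Let $r,m$ and $D\ge D_0$ be positive integers such that
\[
\text{(i)}\quad m\le D\ \text{ and }\ D^2\le c_12^{-m}r,\qquad\text{or}\qquad\text{(ii)}\quad D^3\le c_1r/m .
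\]
Then there is a random law $\Pi$ of a pair $(B,V)\in\{0,1\}^r\times\{-1,1\}$ such that
\begin{itemize}
\item[(a)] under $\Pi$ the sign $V$ is fair, and all $B_j$ have the same mean, which does not depend on $\Pi$;
\item[(b)] with probability at least $1/2$, there is a set $S$ with $E_\Pi[V\,\one\{B_j=0\text{ for all }j\in S\}]\ge c_0$;
\item[(c)] if $(B^1,V_1),\dots,(B^m,V_m)$ are i.i.d.\ with law $\Pi$ given $\Pi$, then for every fixed $g$ with $|g|\le1$,
\[
|E[V_1\,g(B^1,\dots,B^m,V_2,\dots,V_m)]|\le2e^{-D},
\]
where the expectation also averages over $\Pi$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{hidden}]
Let $\vartheta$ have the Fej\'er density $\frac1{2\pi}\sum_{|k|<D}(1-|k|/D)e^{2ik\vartheta}$ on $[0,2\pi)$. Put $U=\sin^2(\vartheta/2)$, and let $V$ be a sign with $E(V\mid\vartheta)=\cos3D\vartheta$. Comparing frequencies gives
\begin{equation}\label{moments}
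EU=1/2,\qquad E\,VU^j=0\quad(0\le j\le D).
\end{equation}
Expanding $\cos^{2s}(\vartheta/2)$ gives, for integers $s\ge0$,
\[
a(s):=E\,V(1-U)^s=\sum_{|k|<D}\Big(1-\frac{|k|}D\Big)4^{-s}\binom{2s}{s+3D+2k}\ge0 .
\]
If $D^2\le s\le3D^2$, each binomial probability here is at least $c/D$, by the de Moivre--Laplace theorem. So $a(s)\ge2c_0$ in this range, for an absolute $c_0>0$. We regard $B^1,\dots,B^m$ as the rows of an $m\times r$ matrix.

\emph{Case (i).} Let $J=2^{m+3}D$ and $\omega_0=D/30$, and let $\omega_1,\dots,\omega_J$ be independent and uniform on $(0,1)$. Given these weights, each column independently receives a type $l\in\{0,\dots,J\}$ with probability proportional to $\omega_l$. The types determine $\Pi$ as follows. Draw $(U,V)$ and independent fair bits $\beta_1,\dots,\beta_J$. Coordinates of type $l\ge1$ equal $\beta_l$. Coordinates of type $0$ are conditionally independent Bernoulli$(U)$ variables.

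Property (a) follows from \eqref{moments}. Type $0$ has probability at least $2^{-m}/241$. If $c_1$ is small, at least $D^2$ columns have this type with probability at least $1/2$. Any $D^2$ of them form a set $S$ as in (b).

For (c), condition on the weights and on the variables $U_i,V_i,\beta_{il}$ of all rows, but not on the types. The columns are then i.i.d., and a pattern $\sigma\in\{0,1\}^m$ has probability proportional to
\[
\Lambda_\sigma=\Gamma_\sigma+\omega_0\prod_{i=1}^mU_i^{\sigma_i}(1-U_i)^{1-\sigma_i},\qquad
\Gamma_\sigma=\sum_{l:\,(\beta_{1l},\dots,\beta_{ml})=\sigma}\omega_l .
\]
The number of terms in $\Gamma_\sigma$ is binomial with mean $8D$. Except with probability $2^me^{-3D}\le e^{-D}$, every $\Gamma_\sigma$ has at least $D$ terms. Fix such bits $\beta_{il}$, and fix $(U_i,V_i)$ for $i\ge2$. Then $\Lambda=\Gamma+y+U_1x$ for fixed vectors $x,y$ with $\|x\|_1=2\omega_0$.

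It suffices to prove $|E\,V_1f(\Lambda)|\le e^{-D}$ whenever $|f|\le1$. Since this is a bound on the total variation of a signed measure, we may take $f$ smooth with compact support. Integrating a partial derivative over one uniform summand turns it into a difference. Every partial derivative of $f$ of order $D$, evaluated at a translate of $\Gamma$, thus has mean at most $2^D$ in absolute value. So the $D$th derivative of $u\mapsto Ef(\Gamma+y+ux)$ is bounded by $(4\omega_0)^D$. Taylor's formula and \eqref{moments} give
\[
|E\,V_1f(\Lambda)|\le(4\omega_0)^D/D!\le(4e/30)^D\le e^{-D}.
\]

\emph{Case (ii).} Let $p=1/m$ and $\beta=4mD^2/r\le1/2$. Mark each column independently with probability $\beta$. Under $\Pi$, given $(U,V)$, the coordinates are independent. They are Bernoulli$(pU)$ if marked and Bernoulli$(p/2)$ otherwise. Again (a) holds. With probability at least $1/2$ there is a set $S$ of $s=2mD^2$ marked columns. The expectation in (b) is then $E\,V(1-pU)^s=E\,a(N)$, where $N$ is binomial with parameters $s,p$ and mean $2D^2$. By Chebyshev's inequality it is at least $c_0$.

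For (c), condition on $(B^i,U_i,V_i)$ for all $i\ge2$. The marks remain independent, with posterior probabilities $\pi_j$. Given also $(U_1,V_1)$, the entries of the first row are independent with means $p/2+p\pi_j(U_1-1/2)$. Their density with respect to i.i.d.\ Bernoulli$(p/2)$ entries is
\[
\prod_{j=1}^r\big(1+(U_1-\tfrac12)A_j\big),
\]
where, under the reference law, the $A_j$ are independent and centered with $EA_j^2\le4p\pi_j^2$. Multiply by $V_1$ and integrate over $(U_1,V_1)$. By \eqref{moments}, only products of more than $D$ of the $A_j$ survive. By orthogonality, the result has squared $L^2$ norm at most $\sum_{k>D}I^k/k!$, where $I=p\sum_j\pi_j^2$. If $I\le e^{-4}D$, this sum is at most $e^{-2D}$, and the conditional expectation in (c) is at most $e^{-D}$ in absolute value.

It remains to bound $I$. Given $(U_i,V_i)_{i\ge2}$, let $Q_1$ and $Q_0$ be the laws of a marked and an unmarked column in rows $2,\dots,m$. The $\pi_j$ are then i.i.d., and
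\[
E\pi_j^2\le\frac{\beta^2}{1-\beta}\sum_\sigma\frac{Q_1(\sigma)^2}{Q_0(\sigma)}\le2\beta^2(1+p)^m\le2e\beta^2 .
\]
So $I$ is a sum of independent terms in $[0,1]$ with $EI\le32ec_1D$. The Chernoff bound $\Pr(I\ge x)\le(eEI/x)^x$ gives $\Pr(I>e^{-4}D)\le e^{-D}$ for small $c_1$.
\end{proof}

\subsection{Statistics of a given order}

Fix an absolutely continuous law $F_X$ on $(0,\infty)$ and a count law $F_Y$ with $0<F_Y(\{0\})<1$. All margins simulated in \cite{BCM} are of this kind. Let $\mathcal P$ be the set of laws under which every $X_j$ has law $F_X$ and every $Y_j$ has law $F_Y$. A statistic of order $m$ is an average of a function $h$ of $m$ distinct observations, and we write $E_Ph$ for its mean.

\begin{theorem}\label{lower}
There is $\ve_0=\ve_0(F_X,F_Y)>0$ with the following property. Let $m\ge1$ and
\[
R=\max\big\{2^{-m}\sqrt d,\ (d/m)^{1/3}\big\}\ge C .
\]
Let $h_1,\dots,h_M$, with $M\le e^{cR}$, be measurable functions of $m$ observations with values in $[-1,1]$. Then there is $P\in\mathcal P$ with $\kappa(P)\ge\ve_0$ and
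\[
\max_{i\le M}|E_Ph_i-E_{P_0}h_i|\le\sqrt m\,e^{-cR}.
\]
If $r_2\ge r_1$, this $P$ also satisfies $\Delta(P)\ge\ve_0$. Given any $Q\in\mathcal P$ satisfying $H_0$, we may require in addition that $P_0\ge Q/4$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
Apply Lemma~\ref{hidden} with $r=\max(r_1,r_2)$, with $2m$ rows, and with $D$ the integer part of a small absolute multiple of $R$. Use case (i) if $R=2^{-m}\sqrt d$, and case (ii) otherwise. In the first case $2m\le\log_2d$ and $R\ge(d/m)^{1/3}$, so $2m\le D$ if $C$ is large.

Cut $F_X$ at its median and $F_Y$ at $1/2$, obtaining a lower and an upper conditional law for each. Attach the bits $B_j$ to the coordinates of the longer vector, taken to be $\Y$ in case of a tie. Attach the bit $(1-V)/2$ to every coordinate of the other vector. Let $\theta=\frac12\min\{F_Y(\{0\}),1-F_Y(\{0\})\}$. If no $Q$ is prescribed, take the law with independent components. Given the bits, generate the two vectors independently, each as follows.
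\begin{itemize}
\item With probability $1/2$, draw it from its law under $Q$.
\item With probability $\theta$, draw its coordinates independently, from the lower law where the bit is $0$ and from the upper law where it is $1$.
\item Otherwise draw its coordinates i.i.d.\ from the law that restores the prescribed margin.
\end{itemize}
The last law exists by the choice of $\theta$, and by (a) it does not depend on $\Pi$. We obtain a random $P\in\mathcal P$ with $P_0\ge Q/4$. The law $P_0$ arises from the same procedure when $V$ is replaced by an independent fair sign.

Suppose that the event in (b) occurs. Let $f$ be a bounded function of the first coordinate of the shorter vector, with means $f_0>f_1$ under the lower and upper laws. Consider the indicator that all coordinates in $S$ lie below their cut. Its covariance with $f$ is at least $\theta^2c_0(f_0-f_1)/2$. Taking $f$ to be the indicator of the lower part bounds $\kappa(P)$ from below. If $r_2\ge r_1$, taking $f=e^{-X_1}$ bounds $\Delta(P)$ from below, because $\one\{Y_j=0\}=e^{-\infty\cdot Y_j}$.

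Finally, the mean over $\Pi$ of $(E_Ph_i-E_{P_0}h_i)^2$ equals $e_{2m}-2e_m+e_0$. Here $e_j$ is the expectation of $h_i(\Z_1,\dots,\Z_m)h_i(\Z_{m+1},\dots,\Z_{2m})$ when the first $j$ observations use their true signs and the others use independent fair signs. By (c), replacing one sign changes this expectation by at most $2e^{-D}$. So the mean is at most $4me^{-D}$. Some realization of $\Pi$ in the event (b) therefore satisfies
\[
\sum_{i=1}^M(E_Ph_i-E_{P_0}h_i)^2\le8Mme^{-D},
\]
which gives the claim.
\end{proof}

On $\mathcal P$ the weight $v_P$ is fixed. Hence $\int H_P^2dv_P=E_Ph$ for a single function $h$ of four observations, with $|h|\le1$ and $E_{P_0}h=0$. Theorems~\ref{upper} and~\ref{lower} thus determine the order of the best possible signal.

\begin{corollary}
Fix $m\ge4$ and $0<\ve\le\ve_0$. As $d\to\infty$,
\[
\sup_{|h|\le1}\ \inf_{P\in\mathcal P:\,\kappa(P)\ge\ve}\big(E_Ph-E_{P_0}h\big)=\exp\big(-\Theta(\sqrt d)\big),
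\]
where $h$ ranges over functions of $m$ observations. If $r_2\ge r_1$, the same holds with $\Delta$ in place of $\kappa$, and the weight $w_P$ attains this order.
\end{corollary}

\begin{remark}
The bound of Theorem~\ref{lower} is smaller than every negative power of $d$ as long as $m=o(d/\log^3d)$. This range cannot be extended by more than the logarithmic factor. Indeed, by the bound used in Corollary~\ref{consistent}, the Kolmogorov statistic $\kappa(P_m)$ detects all alternatives with $\kappa(P)\ge\ve$ once $m\ge Cd/\ve^2$.
\end{remark}

\section{Power in high dimension}\label{sec:power}

\subsection{Kernels that do not depend on the data}

A small signal does not by itself imply low power, since the null fluctuations could be small too. For a law $Q$ satisfying $H_0$, let
\begin{equation}\label{lambda}
\lambda(Q)=\sup_{\|e\|=1}\ \min_{f,g}\ E_Q\big(\langle\Phi(\Z),e\rangle-f(\X)-g(\Y)\big)^2 .
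\end{equation}
This is the largest eigenvalue of the covariance operator of the doubly centered $\Phi$. It is the leading coefficient in the usual weighted $\chi^2$ limit of $nT_n(\Phi)$. We only need it to be non-negligible under one null law.

\begin{theorem}\label{power}
Let $n,d\to\infty$ with $\log n\le c\sqrt d$. Let $\Phi$ satisfy $\|\Phi\|\le1$. It may depend on $n,r_1,r_2,F_X,F_Y$, but not on the data. Suppose that $\lambda(Q)\ge n^{-1/7}$ for at least one $Q\in\mathcal P$ satisfying $H_0$. Then there are alternatives $P\in\mathcal P$ with $\kappa(P)\ge\ve_0$ against which the permutation test based on $T_n(\Phi)$ has power at most $\alpha+o(1)$. If $r_2\ge r_1$, they also satisfy $\Delta(P)\ge\ve_0$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{power}]
With $(\X',\Y')$ drawn from $P_0$, put
\[
\widetilde\Phi(x,y)=E\big[\Phi(x,y)-\Phi(\X',y)-\Phi(x,\Y')+\Phi(\X',\Y')\big].
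\]
Let $\mu=E_P\widetilde\Phi$, $\Sigma=E_P(\widetilde\Phi\otimes\widetilde\Phi)$ and $\Sigma_0=E_{P_0}(\widetilde\Phi\otimes\widetilde\Phi)$, and consider
\begin{equation}\label{three}
\|\mu\|^2,\qquad\|\Sigma-\Sigma_0\|_{HS}^2,\qquad(\operatorname{tr}\Sigma-\operatorname{tr}\Sigma_0)^2 .
\end{equation}
Using a fresh observation for each integration, we can write each of these as $E_Ph$. Here $h$ is a function of $12$ observations, depends only on $\Phi$, is bounded by an absolute constant, and has $E_{P_0}h=0$. Theorem~\ref{lower} provides an alternative $P$ with $P_0\ge Q/4$ for which all three quantities are at most $n^{-2}$. By \eqref{lambda}, $\lambda(P_0)\ge n^{-1/7}/4$.

Let $G$ be a centered Gaussian vector with covariance $\Sigma_0$, and let $\eta=n^{-2/13}$. By considering the leading eigendirection, we obtain
\begin{equation}\label{anti}
\sup_x\Pr\big(x\le\|G\|^2\le x+\eta\big)\le\sqrt{\eta/\lambda(P_0)}\to0 .
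\end{equation}
Fix $\alpha'\in(\alpha,1)$ and define $q$ by $\Pr(\|G\|^2>q)=\alpha'$. Since $\operatorname{tr}\Sigma_0\le1$, we have $q\le1/\alpha$. Let $f(x)=g(\|x\|^2)$, where $g$ is a fixed smooth step from $0$ to $1$, rescaled to rise on an interval of length $\eta$ within $[q-2\eta,q+2\eta]$. The first three derivatives of $f$ are $O(\eta^{-3})$, and $\eta^{-3}n^{-1/2}\to0$.

For every permutation $\pi$ we have $nT_n^\pi=\|W_\pi-\overline W\|^2$, where
\[
W_\pi=n^{-1/2}\sum_i\widetilde\Phi(\X_i,\Y_{\pi(i)}),\qquad \overline W=n^{-3/2}\sum_{i,j}\widetilde\Phi(\X_i,\Y_j).
\]
For $i\ne j$, the term $\widetilde\Phi(\X_i,\Y_j)$ is centered given $\Z_i$ and centered given $\Z_j$. Hence $E\|\overline W\|^2=O(1/n)$, so $\|\overline W\|=o_P(\eta)$.

For the identity permutation, replace the summands one at a time by independent centered Gaussian vectors with covariance $\Sigma/n$. By Taylor's formula, this changes $Ef(W_{\rm id})$ by $O(\eta^{-3}(\sqrt n\|\mu\|+n^{-1/2}))=o(1)$. Write the squared norms of the Gaussian vectors with covariances $\Sigma$ and $\Sigma_0$ as weighted sums of the same $\chi_1^2$ variables. By the Hoffman--Wielandt inequality and the bounds on \eqref{three}, their mean squared difference is at most $3n^{-2}$. Therefore
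\begin{equation}\label{id}
Ef(W_{\rm id})-Ef(G)\to0 .
\end{equation}

Next let $\pi,\pi'$ be independent uniform permutations. The $2n$ summands of $(W_\pi,W_{\pi'})$ are indexed by the edges of a multigraph on $\{1,\dots,n\}$ with degrees at most four. Loops and multiple edges have expected number $O(1)$. Discarding them changes the mean of $f(W_\pi)f(W_{\pi'})$ by $O(\eta^{-3}n^{-1/2})$.

Condition on $\pi,\pi'$, and replace the remaining summands one at a time by independent Gaussian vectors with the same covariance. At an edge $e$, expand to second order around the sum of the Gaussian terms and of the terms on edges disjoint from $e$. This sum is independent of the two observations at the ends of $e$. So the linear and quadratic terms in the summand at $e$ have the same means before and after replacement. A cross term with an adjacent edge $e'$ has mean zero, as we see by integrating over the end of $e$ that is not in $e'$. The remainder is $O(\eta^{-3}n^{-3/2})$.

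It follows that $Ef(W_\pi)f(W_{\pi'})=(Ef(G))^2+o(1)$, and in the same way $Ef(W_\pi)=Ef(G)+o(1)$. As in \cite{Hoe52}, these two relations give
\begin{equation}\label{perm}
E_\pi f(W_\pi)-Ef(G)\to0\quad\text{in probability.}
\end{equation}

Use \eqref{id} and \eqref{perm} with steps on $[q-2\eta,q-\eta]$ and on $[q+\eta,q+2\eta]$. By \eqref{anti}, $\Pr(nT_n>q)\to\alpha'$, and the proportion of permutations with $nT_n^\pi>q$ tends to $\alpha'$ in probability. Outside an event of vanishing probability, the test can therefore reject only if $nT_n>q$. Letting $\alpha'\downarrow\alpha$ completes the proof.
\end{proof}

\begin{remark}
The kernel of $B_n$ with true margins satisfies the eigenvalue condition once $n$ exceeds a fixed power of $d$. To see this, let $Q$ make all $X_j$ equal and all $Y_j$ equal, and take $e\equiv1$ in \eqref{lambda}. Then $\lambda(Q)$ is at least the product of the variances of $(1-\gamma F_X(X_1))^{r_1}$ and $(1-\gamma F_Y(Y_1-))^{r_2}$. Both variances are bounded below by a negative power of $d$. So Theorem~\ref{power} and Corollary~\ref{consistent} match, up to the constant in the exponent, within one class of tests.
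\end{remark}

If the kernel is chosen before the margins, the eigenvalue condition can be dropped. In particular, the next result covers $T_n(w)$ and $|I_n(w)|$ for every weight $w$, even one depending on $n,r_1,r_2$.

\begin{corollary}\label{every}
Let $n,r_2\to\infty$ with $\log n\le c\sqrt{r_2}$. Let $\Phi(x,y)$ be continuous in $x\in(0,\infty)^{r_1}$ and not depend on the data. There are an absolute constant $\ve_1>0$ and alternatives with $\Delta(P)\ge\ve_1$ against which the permutation test based on $T_n(\Phi)$ has power at most $\alpha+o(1)$. Under these alternatives $\X$ has a density on $[1,4]^{r_1}$ and $\Y$ is binary.
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{every}]
For $x\in(1,2)^{r_1}$ and $x'\in(3,4)^{r_1}$, put
\[
A=\max_{y,y'\in\{0,1\}^{r_2}}\|\Phi(x,y)-\Phi(x',y)-\Phi(x,y')+\Phi(x',y')\| .
\]
Suppose first that $A=0$ for all such $x,x'$. Then all $T_n^\pi$ vanish whenever $\X$ lies in these two cubes and $\Y$ is binary. The test never rejects, however strong the dependence.

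Otherwise fix $x,x'$ with $A>0$, and fix maximizers $y,y'$. Subtracting $\Phi(x',\cdot)+\Phi(\cdot,y')-\Phi(x',y')$ from $\Phi$ and dividing by $2A$ does not change the test. After this change, $\|\Phi\|\le1$ when the first argument lies in small balls around $x$ and $x'$ and the second is binary.

Take $(B,V)$ from Lemma~\ref{hidden} with $r=r_2$. Let $\X$ be uniform on the ball around $x$ if $V=1$, and on the ball around $x'$ otherwise. Let $\Y$ equal $B$, $y$ or $y'$ with probabilities $1/2$, $1/4$ and $1/4$. On the event (b) we have $\Delta(P)\ge c_0(e^{-2}-e^{-3})/4$. If the balls are small enough, the atoms $y,y'$ give $\lambda(P_0)\ge1/200$. The last paragraph of the proof of Theorem~\ref{lower}, and then the proof of Theorem~\ref{power}, apply without change.
\end{proof}

\subsection{Kernels adapted to the dependence within each vector}

The permutation test remains valid if the kernel depends on the whole empirical laws of $\X$ and of $\Y$. This freedom lowers the exponent. The argument adapts to orthants an idea from the algorithm of Diakonikolas, Kane and Ren \cite{DKR} for Boolean disjunctions: a few correct guesses leave each relevant point with few coordinates that matter.

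Fix $0<\ve\le1/4$. Put $k=\lceil d^{1/3}\rceil$ and $N=64d/(k\ve)$. Let $L$ be the least integer with $4^L\ge64N/\ve$, and let $D=2^L$. Write $u_j=F_{n,j}(z_j)$, where $F_{n,j}$ is the $j$th empirical distribution function. Draw $k$ of the $\X_i$ and, independently, $k$ of the $\Y_i$, with replacement. Let $e_j$ be the largest value of $u_j$ among the points drawn, and define
\[
A_e=\big\{z:\#\{j:u_j>e_j\}\le N\big\},\qquad \chi_e(z,z')=\frac1N\sum_{j=1}^d(u_j\wedge u_j'-e_j)_+,
\]
\[
K_e(z,z')=\one_{A_e}(z)\,\one_{A_e}(z')\,\Big(\frac{1+\chi_e(z,z')}2\Big)^D .
\]
This kernel is positive semidefinite and bounded by one. Let $\widehat T_n$ be the statistic \eqref{T} for the average of $K_e$ over $n$ independent draws of $e$. It can be computed in time polynomial in $n$ and $d$.

\begin{theorem}\label{adaptive}
There is a constant $C_\ve$ such that, if $n\to\infty$ with $\log n\ge C_\ve d^{1/3}\log d$, the power of the permutation test based on $\widehat T_n$ tends to one uniformly over $\{P:\kappa(P)\ge\ve\}$.
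\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{adaptive}]
As in Corollary~\ref{consistent}, we may condition on a sample with $|H_{P_n}(z^*)|\ge\ve/2$ for some $z^*$. Write $O=(-\infty,z^*]=O_X\times O_Y$, $u_j^*=F_{n,j}(z_j^*)$ and $\nu=P_n+P_{n,0}$.

With probability at least $(\ve/2)^{2k}$, the drawn $\X_i$ all lie in $O_X$ and the drawn $\Y_i$ all lie in $O_Y$. In that case $e\le u^*$. Given this event, a further point drawn from $O_X$ or $O_Y$ exceeds $e_j$ in coordinate $j$ with probability at most $1/(k+1)$, by exchangeability. Hence the conditional mean of $\nu(O\setminus A_e)$ is at most $2d/(kN)=\ve/32$. Call $e$ good if $e\le u^*$ and $\nu(O\setminus A_e)\le\ve/16$. A draw is good with probability at least $(\ve/2)^{2k}/2$. With probability tending to one, a proportion at least $(\ve/2)^{2k}/4$ of the $n$ draws are good.

For a good $e$, put $\tau=\ve/(32d)$ and
\[
\rho(z)=\frac1N\sum_{j=1}^d\min\big\{1,(u_j-u_j^*)_+/\tau\big\},\qquad f=\one_{A_e}\,q_L(\rho,\dots,\rho).
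\]
We have $\rho\le1$ on $A_e$ and $\rho=0$ on $O$. Outside $O$ we have $\rho\ge1/N$, except on a set of $\nu$-measure at most $2d\tau$. Lemma~\ref{poly} gives $\int|f-\one_O|\,d\nu\le\ve/16+\ve/16+\ve/32$. Therefore $|\int f\,d(P_n-P_{n,0})|\ge\ve/4$.

The kernel $\chi_e$ is a sum of Brownian covariances. In its reproducing kernel Hilbert space, $\rho$ has squared norm at most $d/(N\tau)\le d/\tau$. By the binomial expansion of $K_e$, each function $\one_{A_e}\rho^i$ with $0\le i\le D$ has squared norm at most $(2d/\tau)^D$ in the space of $K_e$. By \eqref{rec}, the absolute coefficients of $q_L$ sum to at most $e^{CD}$. So $f$ has norm at most $(d/\ve)^{CD}$. By the Cauchy--Schwarz inequality, the statistic \eqref{T} for $K_e$ is at least $(d/\ve)^{-CD}$.

Since $D\le Cd^{1/3}/\ve$, averaging over the draws gives $\widehat T_n\ge n^{-1/2}$ if $C_\ve$ is large. Thus \eqref{rule} holds.
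\end{proof}

\section{Conclusion}

For alternatives at a fixed small Kolmogorov distance from independence, we have found the order of the sample size needed by the best kernel test in the class of Theorem~\ref{power}: its logarithm is of order $\sqrt d$. Diluted weights attain this order. They do so also for the Baringhaus--Gaigall transform, where the order is optimal when at least half of the variables are counts. The hard alternatives use dependence within one of the two vectors, and a kernel adapted to that dependence does strictly better.

These are worst-case results, and we have not studied performance in small samples. The constant in the exponent and its exact dependence on $\ve$ remain open. Theorem~\ref{power} does not cover kernels that depend on the data, even through the empirical margins alone. We also do not know how far below $d^{1/3}$ the exponent can be brought by efficiently computable kernels that use the full marginal samples.

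\end{document}
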